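\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ED}{\mathbb{E}_{\mathcal{D}}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\TV}{\mathrm{TV}(\PP,\QQ)}
\newcommand{\hTV}{\widehat{\mathrm{TV}}(\PP,\QQ)}
\newcommand{\hb}{\widehat{\beta}}
\newcommand{\bs}{\beta^{\star}}

\title{Discriminative Estimation of Total Variation Distance:\\ A Short Proof of the Fast Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The fidelity of generative data can be audited by training a classifier to tell it from real data, since the accuracy of the classifier estimates the total variation (TV) distance between the two sources. For two Gaussian sources, Tao, Xu, Wang, Suh and Cheng showed that a ridge-penalized sigmoid fit on $d$ quadratic features estimates this distance at the rate $(d\log n/n)^{(\gamma+1)/(\gamma+2)}$, where $\gamma$ is the noise exponent. Their proof uses peeling, symmetrization, covering numbers, chaining and a Talagrand-type inequality. We prove the same theorem for the same estimator with none of these tools. The ridge penalty, once exponentiated, is a Gaussian weight, and the rate follows from bounding one integral above and below by Gaussian integrals. The proof is self-contained, gives explicit constants, and applies unchanged to exponential families with a common support.
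\end{abstract}

\section{Introduction}

Synthetic data is faithful to the extent that it is hard to distinguish from real data. The total variation (TV) distance makes this precise: it equals one minus twice the smallest error with which the two sources can be classified. Every trained classifier therefore gives an estimate of the TV distance, and one wants to know how fast the estimate converges.

Tao et al.\ \cite{tao} answer this question for two Gaussian distributions. They fit a sigmoid of a quadratic polynomial by ridge-penalized least squares, using $n$ observations from each source. Their main result \cite[Theorem 3.4]{tao} bounds the expected error by a constant times $C_0^{1/(\gamma+2)}(d\log n/2n)^{(\gamma+1)/(\gamma+2)}$, where $d$ is the number of features and $C_0,\gamma$ are the constants of a low-noise condition. The hard part is to show that the fitted regression function has squared error $O(d\log n/n)$, although the loss is not convex and the features and parameters are unbounded. They split the function class into dyadic shells. On each shell they symmetrize, estimate covering numbers, evaluate Dudley's entropy integral, and apply the concentration inequality of Klein and Rio \cite{klein}.

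We give a proof in which no supremum of an empirical process appears. Let $r$ and $r_n$ be the population and empirical excess squared losses, let $\lambda$ be the weight of the penalty, and consider
\[
Z=\int_{\RR^d}\exp\Big\{\frac n8\big(r(\beta)-2r_n(\beta)-2\lambda\|\beta\|^2\big)\Big\}\,d\beta .
\]
A moment bound at each fixed $\beta$ shows that the mean of $Z$ is at most a Gaussian integral. The loss has a bounded second derivative, so $Z$ is at least its integrand at the estimator times another Gaussian integral. The logarithm of the ratio of these two Gaussian integrals is $O(d\log n)$, which gives the squared-error bound (Lemma \ref{lem:oracle}). A pointwise inequality then gives the theorem (Theorem \ref{thm:main}). Beyond calculus, we use only Tonelli's theorem and Jensen's inequality.

\subsection{Related Work}
We know of no other published proof of the theorem of \cite{tao}. Two lines of work on general estimators are close to it, and our proof borrows from both.

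\textbf{Fast rates for least squares and plug-in classifiers.} The passage from squared error to classification error under a low-noise condition is the comparison inequality of Audibert and Tsybakov \cite[Lemma 5.2]{audibert}. It is also the first step in \cite{tao}, and we reprove the case we need. For the squared error, one could replace the argument of \cite{tao} by the uniform deviation bounds of \cite[Chapters 9 and 11]{gyorfi} or by offset Rademacher complexity \cite{liang}. This moves the symmetrization and the covering estimates into the cited results. The most elementary earlier route that we know is that of Barron \cite{barron}, which combines a Bernstein-type bound at a fixed parameter with a union bound over a countable class. To apply it here, one confines the estimator to a ball, constructs and counts a net, bounds the effect of rounding on both $r$ and $r_n$, and tunes the mesh. We keep the fixed-parameter bound (Lemma \ref{lem:moment}) and replace the union bound and all of these steps by the integral $Z$.

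\textbf{Penalties as priors.} Integrating an exponential moment bound against a prior is the basic step of PAC-Bayesian and description-length risk bounds \cite{zhang,grunwald}. Kakade and Ng \cite{kakade} use a bounded second derivative to compare a Gaussian mixture of predictors with a single predictor. Chatterjee and Barron \cite{chatterjee} expand the empirical and population losses to second order, and then round randomly to a lattice. Lemire Paquin et al.\ \cite{lemire} derandomize PAC-Bayes bounds for smooth losses through a Rademacher complexity. The closest argument to ours is that of Miyaguchi and Yamanishi \cite[Theorem 1]{miyaguchi}. They bound the normalizing constant of a penalized maximum-likelihood code by estimating an integral over the parameter in two ways, once by Fubini's theorem and once by smoothness. Our contribution is to apply this device to $r-2r_n$, with a curvature bound that depends on the data. It then bounds the risk of the estimator of \cite{tao} directly, with no truncation of the features.

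\subsection{Preliminaries}
We write $\|\cdot\|$ for the Euclidean norm, $I(\cdot)$ for the indicator function, and $\phi(s)=1/(1+e^{-s})$ for the sigmoid. Thus $\phi'=\phi(1-\phi)\le 1/4$ and $1-\phi(s)=\phi(-s)$. The symbol $\ED$ denotes expectation over the training data. The symbols $\E$ and $P$ refer to a fresh observation $(X,Y)$, with the training data held fixed. We use the identity $\int_{\RR^d}e^{-b\|u\|^2}du=(\pi/b)^{d/2}$ for $b>0$.

\section{Discriminative Estimation of Total Variation Distance}

This section recalls the setting of \cite{tao} and the classical link between TV distance and classification.

\subsection{The Classification Problem}
Let $\PP$ and $\QQ$ be the densities on $\RR^p$ of the real and the synthetic data, so that $\TV=\frac12\int|\PP-\QQ|$. Let $Y$ be uniform on $\{0,1\}$, and let $X$ have density $\PP$ given $Y=1$ and density $\QQ$ given $Y=0$. Then $X$ has density $(\PP+\QQ)/2$, and
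\[
\eta(x)=P(Y=1\mid X=x)=\frac{\PP(x)}{\PP(x)+\QQ(x)} .
\]
The training set $\mathcal D=\{(X_i,Y_i)\}_{i=1}^{2n}$ consists of $n$ draws from $\PP$ labeled $1$ and $n$ draws from $\QQ$ labeled $0$, all independent. Hence, for every integrable $g$,
\begin{equation}\label{eq:design}
\sum_{i=1}^{2n}\ED\, g(X_i,Y_i)=2n\,\E\, g(X,Y).
\end{equation}
Our upper bounds use only independence and \eqref{eq:design}, so they also hold for $2n$ independent copies of $(X,Y)$.

\subsection{The Estimator and Its Error}
A classifier $f:\RR^p\to\{0,1\}$ has risk $R(f)=P(f(X)\ne Y)=\frac12\int_{f=0}\PP+\frac12\int_{f=1}\QQ$. The Bayes rule $f^\star=I(\eta>1/2)$ satisfies
\[
2R(f^\star)=\int\min(\PP,\QQ)=1-\TV,\qquad 2R(f)-2R(f^\star)=\int_{f\ne f^\star}|\PP-\QQ| .
\]
Given a trained classifier $\widehat f$, the estimate $\hTV=1-2R(\widehat f)$ therefore has error
\begin{equation}\label{eq:error}
\TV-\hTV=4\,\E\Big[\,|\eta(X)-\tfrac12|\;I\big(\widehat f(X)\ne f^\star(X)\big)\Big]\ \ge 0 .
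\end{equation}

\section{Fast Estimation of Total Variation Distance}

We treat Gaussian distributions first and exponential families afterwards. The proofs are in the appendices. The noise condition is the one used in \cite{tao}.

\begin{assumption}[Low-Noise Condition]\label{ass:noise}
The constants $C_0,\gamma>0$ satisfy $P(|\eta(X)-1/2|\le t)\le C_0t^\gamma$ for all $t>0$.
\end{assumption}

\subsection{Multivariate Gaussian Distribution}
Let $\PP$ and $\QQ$ be the densities of $N(\mu_1,\Sigma_1)$ and $N(\mu_2,\Sigma_2)$. Let $\psi(x)\in\RR^d$ list the $d=(p+1)(p+2)/2$ monomials in $x$ of degree at most two, and put $\eta_\beta(x)=\phi(\beta^T\psi(x))$. For $\lambda>0$, the estimator of \cite{tao} is
\begin{equation}\label{eq:estimator}
\hb\in\operatorname*{arg\,min}_{\beta\in\RR^d}\Big\{\frac1{2n}\sum_{i=1}^{2n}\big(\eta_\beta(X_i)-Y_i\big)^2+\lambda\|\beta\|^2\Big\},
\qquad \widehat f=I\big(\eta_{\hb}>\tfrac12\big).
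\end{equation}
The objective is continuous and coercive, so minimizers exist. Any measurable choice among them is allowed.

We need only two consequences of normality. First, $\log(\PP/\QQ)$ is a polynomial of degree at most two, so it equals $\beta^{\star T}\psi$ for some $\bs\in\RR^d$. Second, $X$ has finite fourth moments. Thus
\begin{equation}\label{eq:model}
\eta=\eta_{\bs}\qquad\text{and}\qquad \kappa:=\frac1d\,\E\|\psi(X)\|^2<\infty .
\end{equation}
By the Cauchy--Schwarz inequality $\kappa\le\max\{1,m_4\}$, where $m_4$ is the largest fourth moment of a coordinate of $X$. So $\kappa$ hides no factor of the dimension.

Define the excess loss and its population and empirical means by
\[
W_\beta(x,y)=(\eta_\beta(x)-y)^2-(\eta(x)-y)^2,\qquad
r(\beta)=\E\,W_\beta(X,Y),\qquad
r_n(\beta)=\frac1{2n}\sum_{i=1}^{2n}W_\beta(X_i,Y_i).
\]

\begin{lemma}\label{lem:moment}
For each fixed $\beta\in\RR^d$, we have $r(\beta)=\E(\eta_\beta(X)-\eta(X))^2$ and
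\[
\ED\exp\Big\{\frac n8\big(r(\beta)-2r_n(\beta)\big)\Big\}\le1 .
\]
\end{lemma}

Lemma \ref{lem:moment} concerns a parameter chosen before the data are seen. The next lemma passes to $\hb$, and it replaces Steps 2--5 of the proof in \cite{tao}.

\begin{lemma}\label{lem:oracle}
For every $n\ge1$ and $\lambda>0$,
\[
\ED\, r(\hb)\le 2\lambda\|\bs\|^2+\frac{4d}{n}\log\Big(1+\frac{\kappa d}{2\lambda}\Big).
\]
\end{lemma}

Both terms are $O(d\log n/n)$ when $\lambda\asymp d\log n/n$. This yields the main theorem of \cite{tao} with an explicit constant.

\begin{theorem}\label{thm:main}
Let $\PP$ and $\QQ$ be two different Gaussian densities that satisfy Assumption \ref{ass:noise}. Let $n\ge2$ and $c>0$, and let $\widehat f$ be given by \eqref{eq:estimator} with $\lambda=c\,d\log n/n$. Then
\begin{equation}\label{eq:main}
\ED\big\{\TV-\hTV\big\}\le 8\,C_0^{\frac1{\gamma+2}}\Big(K\,\frac{d\log n}{2n}\Big)^{\frac{\gamma+1}{\gamma+2}},
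\qquad K=8+4c\|\bs\|^2+\frac{8\log(1+\kappa/c)}{\log n}.
\end{equation}
\end{theorem}

We make two comments on the constant.
\begin{enumerate}
\item The condition $\lambda\asymp d\log n/n$ says that $c$ stays between two positive constants. Then $K$ is bounded in terms of these constants, $\|\bs\|$ and $\kappa$, with no further dependence on $n$, $d$, $C_0$ or $\gamma$. So \eqref{eq:main} is the bound of \cite[Theorem 3.4]{tao}.
\item The proof in \cite{tao} tunes $\lambda$ in inverse proportion to $\|\bs\|^2$, and it absorbs into its constant a logarithm that involves the size of the features. The corresponding choice here is $c=1/(4\|\bs\|^2)$. It gives $K\le17$ as soon as $n\ge1+4\kappa\|\bs\|^2$.
\end{enumerate}

For a fixed $c$, the constant must depend on $(\PP,\QQ)$ through more than $d$, $C_0$ and $\gamma$, whatever the proof. The following one-dimensional example shows this. It plays no part in the proof of Theorem \ref{thm:main}.

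\begin{proposition}\label{prop:scale}
Let $\PP=N(0,\varepsilon^2)$ and $\QQ=N(0,4\varepsilon^2)$. Assumption \ref{ass:noise} holds with $\gamma=1$ and with $C_0$ independent of $\varepsilon$. However, there is an absolute constant $c_0>0$ such that, for every fixed $n$ and $\lambda>0$,
\[
\liminf_{\varepsilon\to0}\ \ED\big\{\TV-\hTV\big\}\ge c_0 .
\]
\end{proposition}

\subsection{Extension to Exponential Family}
Tao et al.\ identify suitable features for pairs of exponential families and indicate that similar rates should hold. Since our proof uses only \eqref{eq:model}, it gives such a rate when the supports agree.

\begin{theorem}\label{thm:expo}
Let $\PP=h_1\exp(\theta_1^TT_1-A_1)$ and $\QQ=h_2\exp(\theta_2^TT_2-A_2)$ be densities that are positive on the same set, with base densities $h_j$, sufficient statistics $T_j$ and log-normalizers $A_j$. Let $\psi=(1,\log(h_1/h_2),T_1,T_2)$, let $d$ be its length, and suppose that $\E\|\psi(X)\|^2<\infty$. Under Assumption \ref{ass:noise}, the estimator \eqref{eq:estimator} with $n\ge2$ and $\lambda=c\,d\log n/n$ satisfies \eqref{eq:main}, with $\bs=(A_2-A_1,1,\theta_1,-\theta_2)$.
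\end{theorem}

\section{Conclusion}
The fast rate of the discriminative TV estimator needs no empirical process theory. The squared-error bound behind it follows from three properties of the objective: the second moment of the excess loss is controlled by its mean, the loss has bounded curvature, and the penalty is quadratic. As in \cite{tao}, the result is statistical, and it does not address how to compute a minimizer of the nonconvex objective \eqref{eq:estimator}.

\appendix

\section{Proof of Lemmas}

\subsection{Proof of Lemma \ref{lem:moment}}
Factor $W_\beta=(\eta_\beta-\eta)(\eta_\beta+\eta-2y)$. Since $\E[Y\mid X]=\eta(X)$, we get $r(\beta)=\E(\eta_\beta-\eta)^2$. The second factor is at most $2$ in absolute value, so $\E W_\beta^2\le4r(\beta)$.

Put $w_i=W_\beta(X_i,Y_i)\in[-1,1]$. We use independence, the inequalities $e^{-s}\le1-s+s^2$ for $|s|\le1$ and $1+s\le e^s$, and then \eqref{eq:design}:
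\[
\ED\,e^{-nr_n(\beta)/4}=\prod_{i=1}^{2n}\ED\,e^{-w_i/8}
\le\exp\Big\{\sum_{i=1}^{2n}\ED\Big(-\frac{w_i}8+\frac{w_i^2}{64}\Big)\Big\}
\le\exp\Big\{-\frac{n\,r(\beta)}4+\frac{n\,r(\beta)}8\Big\}.
\]
Multiplying by $e^{nr(\beta)/8}$ gives the claim. \qed

\subsection{Proof of Lemma \ref{lem:oracle}}
Set
\[
a=\frac n8,\qquad G(\beta)=r(\beta)-2r_n(\beta)-2\lambda\|\beta\|^2,\qquad Z=\int_{\RR^d}e^{aG(\beta)}\,d\beta .
\]

\noindent\textbf{Step 1: Bounding $Z$ from above.} By Tonelli's theorem and Lemma \ref{lem:moment},
\begin{equation}\label{eq:upper}
\ED Z\le\int_{\RR^d}e^{-2a\lambda\|\beta\|^2}d\beta=\Big(\frac{\pi}{2a\lambda}\Big)^{d/2}.
\end{equation}

\noindent\textbf{Step 2: Bounding $Z$ from below.} We have $|(\phi^2)''|=2\phi'\,|2\phi-3\phi^2|\le1/2$ and $(\phi(s)-1)^2=\phi(-s)^2$. So for either label $y$, Taylor's theorem shows that $g(s)=(\phi(s)-y)^2$ satisfies
\[
\Big|\frac{g(s+v)+g(s-v)}2-g(s)\Big|\le\frac{v^2}4 .
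\]
Apply this inside $r$ and $r_n$ with $s=\hb^T\psi(x)$ and $v=u^T\psi(x)$, for which $v^2\le\|u\|^2\|\psi(x)\|^2$. For every $u\in\RR^d$ we get
\[
\frac{G(\hb+u)+G(\hb-u)}2\ge G(\hb)-B\|u\|^2,
\qquad B=\frac{\kappa d}4+\frac1{4n}\sum_{i=1}^{2n}\|\psi(X_i)\|^2+2\lambda ,
\]
where the three terms of $B$ come from the three terms of $G$. The substitutions $\beta=\hb\pm u$ and the convexity of the exponential now give
\begin{equation}\label{eq:lower}
Z=\int_{\RR^d}\frac{e^{aG(\hb+u)}+e^{aG(\hb-u)}}2\,du
\ge e^{aG(\hb)}\int_{\RR^d}e^{-aB\|u\|^2}du
=e^{aG(\hb)}\Big(\frac{\pi}{aB}\Big)^{d/2}.
\end{equation}

\noindent\textbf{Step 3: Comparing the two bounds.} By \eqref{eq:design}, $\ED B\le2\lambda+\kappa d$. Also $B\ge2\lambda$ and $|r-2r_n|\le3$, so $\log B$ and $\log Z$ are integrable. Take logarithms in \eqref{eq:lower}, and apply Jensen's inequality and \eqref{eq:upper}:
\[
a\,\ED\,G(\hb)\le\log\ED Z+\frac d2\log\frac{a\,\ED B}{\pi}\le\frac d2\log\Big(1+\frac{\kappa d}{2\lambda}\Big).
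\]
Finally, comparing $\hb$ with $\bs$ in \eqref{eq:estimator} gives $r_n(\hb)+\lambda\|\hb\|^2\le\lambda\|\bs\|^2$, that is, $r(\hb)\le G(\hb)+2\lambda\|\bs\|^2$. Since $d/(2a)=4d/n$, the lemma follows. \qed

\section{Proof of Theorems}

\subsection{Proof of Theorem \ref{thm:main}}
Put $\delta=Kd\log n/(2n)$. Since $2\log n>1$, we have
\[
1+\frac{\kappa d}{2\lambda}=1+\frac{\kappa n}{2c\log n}\le n\Big(1+\frac\kappa c\Big),
\]
so Lemma \ref{lem:oracle} gives $\ED\,r(\hb)\le\delta$.

Wherever $\widehat f\ne f^\star$, the value $1/2$ lies between $\eta$ and $\eta_{\hb}$, so $|\eta-\frac12|\le|\eta_{\hb}-\eta|$. For any $t>0$, the two cases $|\eta-\frac12|\le t$ and $|\eta-\frac12|>t$ give the pointwise bound
\[
|\eta-\tfrac12|\;I(\widehat f\ne f^\star)\le t\,I\big(|\eta-\tfrac12|\le t\big)+\frac{(\eta_{\hb}-\eta)^2}{t}.
\]
Take expectations over $X$ and $\mathcal D$. By \eqref{eq:error}, Assumption \ref{ass:noise} and the formula for $r$ in Lemma \ref{lem:moment},
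\[
\ED\big\{\TV-\hTV\big\}\le4\Big(C_0t^{\gamma+1}+\frac\delta t\Big).
\]
At $t=(\delta/C_0)^{1/(\gamma+2)}$ the right side equals $8\,C_0^{1/(\gamma+2)}\delta^{(\gamma+1)/(\gamma+2)}$, which is \eqref{eq:main}. \qed

\subsection{Proof of Theorem \ref{thm:expo}}
On the common support, $\log(\PP/\QQ)=A_2-A_1+\log(h_1/h_2)+\theta_1^TT_1-\theta_2^TT_2=\beta^{\star T}\psi$. Hence \eqref{eq:model} holds. The three proofs above use normality only through \eqref{eq:model}, so they apply as written. \qed

\section{Proof of Proposition \ref{prop:scale}}
In the variable $z=x/\varepsilon$, the two distributions are $N(0,1)$ and $N(0,4)$, and $\eta=\phi(\log2-3z^2/8)$. The polynomial $\log 2-3z^2/8$ has simple zeros $\pm z_0$ with $0<z_0<2$, and $z$ has a bounded density. So Assumption \ref{ass:noise} holds with $\gamma=1$ and an absolute constant $C_0$, and $f^\star=I(|z|<z_0)$.

Write $X_i=\varepsilon z_i$ and $\beta^T\psi(x)=\beta_0+\beta_1x+\beta_2x^2$. Hold the $z_i$ fixed and let $\varepsilon\to0$. Comparison with $\beta=0$ shows that $\lambda\|\hb\|^2\le1/4$. On this ball the objective in \eqref{eq:estimator} converges uniformly to $\frac14+(\phi(\beta_0)-\frac12)^2+\lambda\|\beta\|^2$, whose only minimizer is $0$. Hence $\hb\to0$. The stationarity equations in $\beta_1$ and $\beta_2$ then give
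\[
\frac{\hb_1}{\varepsilon}\to b:=\frac1{16n\lambda}\sum_{i=1}^{2n}(2Y_i-1)z_i,\qquad \hb_2=O(\varepsilon^2),
\]
and $b\ne0$ almost surely. The function $z\mapsto\hb^T\psi(\varepsilon z)$ thus has derivative $\varepsilon^2(b+o(1))$, uniformly on $[-2,2]$.

For small $\varepsilon$, the rule $\widehat f$ is therefore monotone in $z$ on $[-2,2]$, and so it is constant on $(-2,0)$ or on $(0,2)$. It then disagrees with $f^\star$ on the whole of one of the intervals $(-2,-z_0)$, $(-z_0,0)$, $(0,z_0)$, $(z_0,2)$. By \eqref{eq:error}, its error is at least an absolute constant $c_0>0$. Fatou's lemma gives the claim. \qed

\end{document}
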